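# Inexact solutions and sharp convergence rates for the exponential penalty in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exponential penalty approximation, with parameter $r$, of a convex program whose optimal set is nonempty and compact. Under a tubularity condition weaker than quasi-analyticity, we prove that, as $r,\varepsilon\to0$, all $\varepsilon$-optimal solutions of the penalized problems approach the set of absolute minimizers if and only if $\limsup r\ln\varepsilon$ does not exceed an explicit critical level. Above that level we determine all their cluster points. For convex polynomials of degree at most $d$ in $n$ variables, $d\ge2$, the optimal path converges at the rate $[r\ln(1/r)]^{\gamma}$, where $\gamma=1/d^n$ in general and $\gamma=\min\{1,2/(d-1)\}^{n-1}$ if a Lagrange multiplier exists. Both rates are attained for every $n$ and every even $d$. In particular, convex quadratic programs with a multiplier have the rate $r\ln(1/r)$ in every dimension.

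**Keywords.** Convexity, minimax problems, penalty methods, nonuniqueness, inexact solutions, rate of convergence.

**AMS subject classifications.** 90C25, 90C31.

## 1 Introduction

Consider the convex program

$$(P)\qquad \alpha:=\min_{x\in\mathbb R^n}\{f_0(x)\mid f_i(x)\le0,\ i\in I\},\qquad I=\{1,\dots,m\},$$

and, for $r>0$, its exponential penalty approximation

$$(P_r)\qquad \alpha(r):=\min_{x\in\mathbb R^n}F_r(x),\qquad F_r(x):=f_0(x)+r\sum_{i\in I}\exp[f_i(x)/r].$$

Throughout the paper $f_0:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, the other $f_i$ are finite and convex, and the optimal set $S(P)$ is nonempty and compact. For $\varepsilon\ge0$ we write $S_\varepsilon(P_r):=\{x\mid F_r(x)\le\alpha(r)+\varepsilon\}$.

When $(P)$ has several solutions, the penalty selects among them. For linear programs, Cominetti and San Martín [8] proved that the solution $x(r)$ of $(P_r)$ converges to the centroid of the optimal face, with error $O(r)$. Alvarez [2, Theorem 3.1] proved that if all the $f_i$ are quasi-analytic, then $x(r)$ is unique and converges to the *absolute minimizer* $x^*$, which is defined by a hierarchy of minimax problems. His theorem gives no rate, and he left the case of inexact solutions as an open question. Convergence of exact solutions was obtained for other penalty functions in [7], and under the weaker assumption of tubularity in [6].

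The work closest to ours is that of Abernethy, Schapire and Syed [1]. They minimize $\sum_i\exp[-z_i/r]$ over a set $X$ which is "lexicographically stable" and need not be convex. They show that any error smaller than a fixed fraction of $\exp[-\sup_{z\in X}\|z\|_\infty/r]$ is sufficient for convergence to the lexicographic maximum, and they bound the error in the two smallest components. To our knowledge, neither the exact admissible tolerance nor the sharp rate of convergence to $x^*$ has been determined for nonlinear programs.

This paper addresses both questions. For tubular data, Theorem 3.1 shows that inexact solutions approach the absolute minimizers exactly when $\varepsilon\to0$ satisfies $\limsup r\ln\varepsilon\le\kappa$, where $\kappa$ is one of the optimal values of the hierarchy. This answers the question of [2].

For quasi-analytic data of order at most $d$ at $x^*$, Theorem 4.2 bounds the distance to $x^*$. This class contains the convex polynomials of degree at most $d$, and it contains any given analytic data once $d$ is large enough. The general exponent $1/d^n$ is of the kind found in error bounds for convex polynomial inequalities (see [5, 11]). If a Lagrange multiplier exists and the tolerance is strictly below the critical level, the exponent improves to $\min\{1,2/(d-1)\}^{n-1}$. For convex quadratic objective and constraints this gives $|x(r)-x^*|=O(r\ln(1/r))$, without uniqueness, strict complementarity or second order conditions. Section 5 shows that both rates are sharp, logarithm included.

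## 2 Absolute minimizers and the critical level.

We recall the hierarchy of [2], with a shift in the numbering. Set $S_0:=S(P)$, $I_0:=\emptyset$ and $\mu_0:=0$. As long as $I_{t-1}\ne I$, let $S_t$ be the optimal set of

$$\mu_t:=\min_{x\in S_{t-1}}\ \max_{i\in I\setminus I_{t-1}}f_i(x),$$

and let $I_t:=I_{t-1}\cup\{i\in I\setminus I_{t-1}\mid f_i\equiv\mu_t\text{ on }S_t\}$. Each $S_t$ is nonempty, compact and convex. For $t\ge1$, averaging gives a point of $S_t$ at which $f_i<\mu_t$ for all $i\in I\setminus I_t$. Hence $I_t\ne I_{t-1}$, the process stops with $I_p=I$, and $0\ge\mu_1>\dots>\mu_p$.

The points of $S^*:=S_p$ are the *absolute minimizers*. Each $f_i$, $i\in I$, takes a constant value $\ell_i$ on $S^*$, and $\ell_i=\mu_t$ for $i\in I_t\setminus I_{t-1}$.

We use the hierarchy through the following property, known in resource allocation as max-min fairness (see [4]).

**Lemma 2.1** *If $z\in S(P)$, $j\in I$ and $f_j(z)<\ell_j$, then there exists $i\in I$ such that $f_i(z)>\ell_i\ge\ell_j$.*

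*Proof.* Let $j\in I_t\setminus I_{t-1}$, so that $I_t=\{i\mid\ell_i\ge\ell_j\}$, and suppose that $f_i(z)\le\ell_i$ for all $i\in I_t$. Take $x^*\in S^*$ and set $z_s:=x^*+s(z-x^*)$. For small $s>0$ we have $f_i(z_s)\le\ell_i$ for $i\in I_t$, and $f_i(z_s)<\mu_t$ for $i\in I\setminus I_t$. It follows successively that $z_s\in S_1,\dots,S_t$. Thus $f_j(z_s)=\ell_j$, whereas convexity gives $f_j(z_s)<\ell_j$. □

For $c\in[-\infty,0]$ define the compact convex set

$$K(c):=\{x\in S(P)\mid f_i(x)\le\max\{\ell_i,c\}\ \text{ for all } i\in I\}.$$

These sets increase with $c$. Going through the hierarchy as in the last proof, we get $K(\mu_t)=S_t$ and $K(-\infty)=S^*$. The *critical level* of $(P)$ is

$$\kappa:=\mu_t,\qquad\text{where $t\ge0$ is the first index such that } S_t=S^*.$$

**Lemma 2.2** *Let $c\in[-\infty,0]$.*

*(i) If $\ell_j\ge c$, then $f_j\equiv\ell_j$ on $K(c)$.*

*(ii) $K(c)=S^*$ if and only if $c\le\kappa$.*

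*Proof.* If $z\in K(c)$ and $f_j(z)<\ell_j$ with $\ell_j\ge c$, Lemma 2.1 gives an index $i$ with $f_i(z)>\ell_i=\max\{\ell_i,c\}$, which is impossible. This proves (i).

For $c\le\kappa$ we have $S^*\subset K(c)\subset K(\kappa)=S^*$. Let now $c>\kappa=\mu_t$, so that $t\ge1$. Take $z\in S_{t-1}\setminus S^*$, let $x^*$ be its projection onto $S^*$, and set $z_s:=x^*+s(z-x^*)$. For small $s>0$ we have $f_i(z_s)=\ell_i$ for $i\in I_{t-1}$, and $f_i(z_s)<c$ for the other $i\in I$. Hence $z_s\in K(c)\setminus S^*$. □

**Definition 2.3** *Let $f$ be closed, proper and convex.*

*(i) [3] $f$ is* quasi-analytic *if, whenever it is finite and constant on a nondegenerate segment, it is constant on the line containing that segment.*

*(ii) $f$ is* tubular *if, whenever it is finite and constant on $[x,y]$, $x_k\to x$ and $f(x_k)\to f(x)$, then for each $s\in\,]0,1[$ we have $f(x_k+s(y-x))\le f(x_k)$ for all large $k$.*

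The idea and the name of tubularity are taken from Champion [6]; we use only the property as stated here.

A closed convex function which is finite and constant on a line is invariant under translations along that line [10, Theorem 8.6]. Quasi-analytic functions are therefore tubular. So is a maximum of finitely many affine functions, because the pieces that increase along $y-x$ are inactive at $x+s(y-x)$. If $f_0,\dots,f_m$ are quasi-analytic, then $S^*$ is a single point $x^*$ (see [2]), since otherwise $S(P)$ would contain a line.

## 3 Convergence of inexact solutions.

We use the convention $\ln0=-\infty$ and write $t_+:=\max\{t,0\}$.

**Theorem 3.1** *Suppose that $f_0,\dots,f_m$ are tubular. Let $r_k\to0^+$ and $\varepsilon_k\to0$ with $\varepsilon_k\ge0$, and set $c:=\limsup_k r_k\ln\varepsilon_k$. Let $\Lambda$ be the set of cluster points of all the sequences $y_k\in S_{\varepsilon_k}(P_{r_k})$. Then $\Lambda\subset K(c)$, with equality if $c>-\infty$. Consequently,*

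$$\lim_{k\to\infty}\ \sup_{y\in S_{\varepsilon_k}(P_{r_k})}\operatorname{dist}(y,S^*)=0\quad\Longleftrightarrow\quad c\le\kappa .$$

*In particular, for quasi-analytic data, all such sequences converge to the absolute minimizer if and only if $c\le\kappa$.*

We first record a standard compactness property, which does not need tubularity.

**Lemma 3.2** *The sets $S_\varepsilon(P_r)$ with $0<r\le1/2$ and $0\le\varepsilon\le1$ are nonempty and lie in a common bounded set. If $r_k,\varepsilon_k\to0$, $y_k\in S_{\varepsilon_k}(P_{r_k})$ and $y_k\to\widehat x$, then $\widehat x\in S(P)$ and $f_0(y_k)\to\alpha$.*

*Proof.* Since $e^t\ge t_+^2/2$ and $\alpha(r)\le\alpha+mr$, each $y\in S_\varepsilon(P_r)$ satisfies

$$f_0(y)+\frac1{2r}\sum_{i\in I}f_i(y)_+^2\le\alpha+mr+\varepsilon .$$

Together with the lower semicontinuity of $f_0$, this gives the second assertion.

For the first, note that $F_r\ge G:=f_0+\sum_{i\in I}(f_i)_+^2$. It suffices to show that the level sets of $G$ are bounded, and by [10, Corollary 8.7.1] we need only consider $\{G\le\alpha\}$. If this set were unbounded, it would contain a half-line $x+sv$, $s\ge0$, with $x\in S(P)$. As $f_0$ has an affine minorant, $f_i(x+sv)_+=O(\sqrt s)$ as $s\to\infty$ for each $i\in I$. By convexity these $f_i$ are nonincreasing on the half-line. The half-line then lies in $S(P)$, a contradiction. □

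*Proof of Theorem 3.1.* Let $\widehat x\in\Lambda$ and pass to a subsequence such that $y_k\to\widehat x$. Fix $x^*\in S^*$, and set $w:=(x^*-\widehat x)/2$ and $z:=\widehat x+w$. Let $J$ be the set of $i\in I$ such that $f_i$ is not constant on $[\widehat x,x^*]$. For $i\in I\setminus J$ we have $f_i(\widehat x)=\ell_i$. To obtain $\widehat x\in K(c)$, we may thus assume $J\neq\emptyset$ and prove that $\max_{J}f_i(\widehat x)\le c$.

As in [2], we compare $y_k$ with a translate. By Lemma 3.2 and tubularity, $f_i(y_k+w)\le f_i(y_k)$ for large $k$ when $i=0$ or $i\in I\setminus J$. The inequality $F_{r_k}(y_k)\le F_{r_k}(y_k+w)+\varepsilon_k$ therefore gives

$$r_k\sum_{i\in J}\exp[f_i(y_k)/r_k]\le r_k\sum_{i\in J}\exp[f_i(y_k+w)/r_k]+\varepsilon_k .$$

Applying $r_k\ln(\cdot)$ and letting $k\to\infty$, we get

$$A:=\max_{i\in J}f_i(\widehat x)\le\max\{B,c\},\qquad\text{where } B:=\max_{i\in J}f_i(z).\tag{1}$$

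Choose $j\in J$ with $\ell_j$ maximal. We claim that $B\ge\ell_j$. This is clear if $f_j(z)\ge\ell_j$. Otherwise Lemma 2.1 gives $i$ with $f_i(z)>\ell_i\ge\ell_j$, and such an $i$ belongs to $J$.

On the other hand, for $i\in J$ the function $f_i$ is convex and nonconstant on $[\widehat x,x^*]$, so $f_i(z)<\max\{f_i(\widehat x),\ell_i\}$. Hence $\ell_j\le B<\max\{A,\ell_j\}$, which forces $B<A$. Now (1) yields $A\le c$.

To prove the reverse inclusion, suppose $c>-\infty$. Pass to a subsequence along which $r_k\ln\varepsilon_k\to c$ and exact solutions $x_k$ of $(P_{r_k})$ converge. By the first part, applied with zero tolerance, their limit $x^*$ is in $S^*$. Let $z\in K(c)$, $s\in\,]0,1[$ and $w:=s(z-x^*)$.

The function $f_0$ and, by Lemma 2.2(i), the $f_i$ with $\ell_i\ge c$ are constant on $[x^*,z]$. For large $k$ they are thus no larger at $x_k+w$ than at $x_k$. The remaining $f_i$ satisfy $f_i(x^*+w)\le(1-s)\ell_i+sc<c$. Therefore, for some $c'<c$ and all large $k$,

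$$F_{r_k}(x_k+w)\le\alpha(r_k)+mr_k\exp[c'/r_k]\le\alpha(r_k)+\varepsilon_k .$$

So $x^*+s(z-x^*)\in\Lambda$. Since $\Lambda$ is closed, being the outer limit of a sequence of sets, $z\in\Lambda$.

The stated equivalence follows from Lemmas 2.2(ii) and 3.2. □

REMARK. With a tolerance $\varepsilon=r^N$, $N>0$, we have $c=0$, and every optimal solution of $(P)$ is a cluster point. Tolerances with $r\ln\varepsilon\to-\infty$ work for all tubular programs. No others do, because the program with $f_0=0$ and $f_1(x)=x^2-b$, $b>0$, has $\kappa=-b$.

## 4 Rate of convergence toward the absolute minimizer.

**Definition 4.1** *Let $d\ge2$ be an integer. A convex function $f:\mathbb R^n\to\mathbb R$ has* order at most $d$ *at $x^*$ if it is of class $C^{d+1}$ near $x^*$ and is affine on every line $x^*+\mathbb Rv$ such that $D^jf(x^*)[v]^j=0$ for $j=2,\dots,d$.*

Convex polynomials of degree at most $d$ have this property. An analytic convex function has it for all large $d$, because the ideal generated by the forms $v\mapsto D^jf(x^*)[v]^j$, $j\ge2$, is finitely generated. Both kinds of functions are quasi-analytic. Set

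$$\eta(r):=r\ln(1/r),\qquad \sigma(r,\varepsilon):=\eta(r)+\varepsilon+(r\ln\varepsilon-\kappa)_+,\qquad\theta:=\min\Big\{1,\frac2{d-1}\Big\}.$$

**Theorem 4.2** *Suppose that $f_0,\dots,f_m$ are finite, quasi-analytic and of order at most $d$ at the absolute minimizer $x^*$.*

*(a) There exists $C$ such that, for all $0<r\le1/2$, $0\le\varepsilon\le1$ and $y\in S_\varepsilon(P_r)$,*

$$|y-x^*|\le C\,\sigma(r,\varepsilon)^{1/d^n}.$$

*(b) Suppose also that $(P)$ has a Lagrange multiplier, as it does under Slater's condition. Then for each $c<\kappa$ there exists $C$ such that, for all $0<r\le1/2$, $0\le\varepsilon\le\exp[c/r]$ and $y\in S_\varepsilon(P_r)$,*

$$|y-x^*|\le C\,\eta(r)^{\theta^{n-1}}.$$

The proof is by contradiction. We split $y-x^*$ into a main part $v$ and a much smaller part $u$, and show that moving from $y$ to $y-v/2$ decreases $F_r$ by more than $\varepsilon$. Three lemmas are needed. Below, $a$ denotes a positive constant, independent of the sequence index $k$, which may change from one occurrence to the next.

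For $f$ of order at most $d$ at $x^*$, write

$$g:=\nabla f(x^*),\qquad Q:=\nabla^2f(x^*),\qquad h(v):=f(x^*+v)-f(x^*)-g\cdot v .$$

Since $h$ is convex and nonnegative, $V:=\{v\mid h\equiv0\text{ on }\mathbb Rv\}$ is a subspace, and $h$ is invariant under translations by $V$. Let $\bar v$ be the orthogonal projection of $v$ onto $V^\perp$.

**Lemma 4.3** *There exists $a>0$ such that, for all sufficiently small $u,v\in\mathbb R^n$ and all $b\in\mathbb R$, the function $\varphi(s):=f(x^*+u+sv)$ satisfies*

$$\max_{s\in[0,1]}|\varphi(s)-\varphi(0)-bs|\ge a\big(|\varphi'(0)-b|+|\varphi''(0)|+|\bar v|^d\big).$$

*Proof.* The functions $\varphi(s)$ and $h(u+s\bar v)$ differ by an affine function of $s$. Hence $\varphi^{(j)}(0)=D^jf(x^*+u)[\bar v]^j$ for $2\le j\le d$, and on $[0,1]$ the function $\varphi$ differs from its Taylor polynomial of degree $d$ by $O(|\bar v|^{d+1})$. All norms on the polynomials of degree at most $d$ are equivalent, so the maximum is at least

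$$a\Big(|\varphi'(0)-b|+\sum_{j=2}^d|\varphi^{(j)}(0)|\Big)-O(|\bar v|^{d+1}).$$

By Definition 4.1, $\sum_{j=2}^d|D^jf(x^*)[e]^j|>0$ on the unit sphere of $V^\perp$. Compactness and continuity then give $\sum_{j=2}^d|\varphi^{(j)}(0)|\ge a|\bar v|^d$ for small $u$ and $v$. The remainder can thus be absorbed. □

The next lemma uses the known device of expanding a sequence into orthogonal components of decreasing size (see [9] for a systematic use). We cut the expansion at a gap.

**Lemma 4.4** *Let $\beta\ge1$, $\tau_k\to0^+$ and $\delta_k\to0$ in $\mathbb R^n$, with $|\delta_k|/\tau_k^{1/\beta^{n-1}}\to\infty$. Along a subsequence we can write $\delta_k=u_k+v_k$, with $0\ne v_k\to0$, and find $\rho_k\to0^+$ such that:*

*(i) $\tau_k=o(\rho_k)$ and $|u_k|=o(\rho_k^\beta)$;*

*(ii) for each linear map $L$, either $Lv_k=0$ for all $k$, or $|Lv_k|\ge a\rho_k$ for large $k$. If $L$ is real-valued, the sign of $Lv_k$ is eventually constant.*

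*Proof.* After extraction, $\delta_k/|\delta_k|$ converges to a unit vector $e_1$. Repeat this with the component of $\delta_k$ orthogonal to $e_1$, and so on, stopping if the component vanishes along a subsequence. We obtain an orthonormal basis $(e_j)$ and an expansion $\delta_k=\sum_jt_{j,k}e_j$, with $t_{j,k}\ge0$, $t_{1,k}/|\delta_k|\to1$ and $t_{j+1,k}=o(t_{j,k})$.

Set $s_{j,k}:=\tau_k^{1/\beta^{n-j}}$. We may assume that each ratio $t_{j,k}/s_{j,k}$ is bounded or tends to infinity. The latter holds for $j=1$; let $q$ be the largest index for which it holds. Put

$$v_k:=\sum_{j\le q}t_{j,k}e_j,\qquad \rho_k:=t_{q,k}.$$

Then $\tau_k\le s_{q,k}=o(\rho_k)$ for large $k$. If $q=n$, then $u_k=0$. Otherwise $|u_k|=O(s_{q+1,k})=O(s_{q,k}^\beta)=o(\rho_k^\beta)$. This proves (i).

If $Le_j=0$ for all $j\le q$, then $Lv_k=0$. If not, let $j$ be the first index with $Le_j\ne0$. Then $Lv_k/t_{j,k}\to Le_j$, and $t_{j,k}\ge\rho_k$ for large $k$. This proves (ii). □

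From now on we drop the index $k$, and all statements are meant for large $k$. Take $u,v,\rho$ from Lemma 4.4 with $\beta\ge1/\theta$, so that

$$|u|=o(\rho),\qquad|u|^2=o(\rho^{d-1}).\tag{2}$$

By (ii), a function $f$ of order at most $d$ at $x^*$ has one of the following types, independently of $k$:

- type $0$, if $g\cdot v=0$ and $\bar v=0$, so that $f$ is invariant along $v$;
- type $+$, if $g\cdot v\ge0$ and $f$ is not of type $0$;
- type $-$, if $g\cdot v<0$.

**Lemma 4.5** *Let $\varphi(s):=f(x^*+u+sv)$.*

*(i) If $f$ is of type $+$, then $\varphi(1)-\varphi(0)\ge a\rho^d$ and $\varphi(1)\ge f(x^*)+g\cdot v-o(\rho)$.*

*(ii) If $f$ is of type $-$ and $\varphi(1/2)>\varphi(1)$, then $\varphi(1/2)\le f(x^*)-a\rho$.*

*Proof.* By (2), $\varphi(0)=f(x^*)+o(\rho)$ and $\varphi'(0)=g\cdot v+o(\rho)$.

(i) The second inequality follows from $\varphi(1)\ge f(x^*)+g\cdot(u+v)$. For the first we distinguish three cases.

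If $g\cdot v>0$, then $\varphi(1)-\varphi(0)\ge\varphi'(0)\ge a\rho$, which suffices.

If $g\cdot v=0$ and $Qv\ne0$, Lemma 4.4(ii) with $L=Q^{1/2}$ gives $v\cdot Qv\ge a\rho^2$. Lemma 4.3, applied to the pair $(0,v/2)$ with $b=0$, gives $h(v/2)\ge a\rho^2$. By convexity $2h(v/2)\le h(u+v)+h(-u)$. Therefore

$$\varphi(1)-\varphi(0)=h(u+v)-h(u)\ge2h(v/2)-h(-u)-h(u)\ge a\rho^2-O(|u|^2),$$

and (2) gives the claim.

If $g\cdot v=0$ and $Qv=0$, then $\bar v\neq 0$, so $|\bar v|\ge a\rho$. Both $\nabla h(u)$ and $Qu$ lie in $V^\perp$. Hence, by (2),

$$\varphi'(0)=(\nabla h(u)-Qu)\cdot\bar v=O(|u|^2|\bar v|)=o(|\bar v|^d).$$

The function $\varphi(s)-\varphi(0)-\varphi'(0)s$ is nonnegative and nondecreasing on $[0,1]$. Lemma 4.3 with $b=\varphi'(0)$ thus gives $\varphi(1)-\varphi(0)-\varphi'(0)\ge a|\bar v|^d$, and the claim follows.

(ii) Here $\varphi'(0)\le-a\rho$, and by convexity $\varphi$ decreases on $[0,1/2]$. Lemma 4.3, applied to $(u,v/2)$ with $b=0$, gives $\varphi(0)-\varphi(1/2)\ge a\rho$. Since $\varphi(0)=f(x^*)+o(\rho)$, the proof is complete. □

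*Proof of Theorem 4.2.* We treat (a) and (b) together. If the estimate fails, there are admissible sequences $r,\varepsilon,y$ along which $|y-x^*|/\sigma^{1/d^n}$, respectively $|y-x^*|/\eta^{\theta^{n-1}}$, tends to infinity. By Lemma 3.2 the points $y$ are bounded, so the denominator tends to zero. Thus $r\to0$, $\varepsilon\to0$ and $\limsup r\ln\varepsilon\le\kappa$. Theorem 3.1 gives $y\to x^*$.

Apply Lemma 4.4 to $\delta=y-x^*$, with $(\beta,\tau)=(d,\sigma^{1/d})$ in (a) and $(\beta,\tau)=(1/\theta,\eta)$ in (b). In both cases (2) holds and $\eta=o(\rho)$. Since $r^d=\exp[-d\eta/r]$, we have

$$\exp[-a\rho/r]=o(r^d)\quad\text{for every }a>0.\tag{3}$$

In (a) we have in addition

$$\sigma=o(\rho^d),\qquad|u|=o(\rho^d).\tag{4}$$

Let $J_0,J_+,J_-$ be the partition of $\{0,\dots,m\}$ according to the type of $f_i$. Set $g_i:=\nabla f_i(x^*)$, $\varphi_i(s):=f_i(x^*+u+sv)$, and

$$\Delta_0:=\varphi_0(1)-\varphi_0(1/2),\qquad\Delta_i:=r\exp[\varphi_i(1)/r]-r\exp[\varphi_i(1/2)/r]\quad(i\in I).$$

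Since $y\in S_\varepsilon(P_r)$,

$$\sum_{i=0}^m\Delta_i=F_r(y)-F_r(y-v/2)\le\varepsilon.\tag{5}$$

For $i\in J_0$ we have $\Delta_i=0$. For $i\in J_+$, convexity and Lemma 4.5(i) give

$$\varphi_i(1)-\varphi_i(1/2)\ge\tfrac12[\varphi_i(1)-\varphi_i(0)]\ge a\rho^d\ge ar^d .$$

Using $1-e^{-t}\ge t/2$ on $[0,1]$, and Lemma 4.5(ii) for the indices in $J_-$, we obtain

$$\Delta_i\ge ar^d\exp[\varphi_i(1)/r]\quad\text{for } i\in I\cap J_+,\tag{6}$$

$$\Delta_i\ge-\exp[(\ell_i-a\rho)/r]\quad\text{for } i\in I\cap J_-.\tag{7}$$

In (a), Lemma 4.5(i), the estimate $\varphi_i(0)=\ell_i+O(|u|)$ and (4) also give

$$\varphi_i(1)\ge\ell_i+a\rho^d\quad\text{for } i\in I\cap J_+.\tag{8}$$

We now contradict (5) for each possible type of $f_0$.

*Case 1: $0\in J_-$.* We have $\Delta_0\to0$, and $\Delta_i\ge-1$ for all $i\in I$ because $\ell_i\le0$. By (6), it suffices to find $i\in I\cap J_+$ with $\varphi_i(1)/\eta\to+\infty$, since then $\Delta_i\to+\infty$.

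In (b), write $g_0+\sum_{i\in I}\lambda_ig_i=0$ with $\lambda_i\ge0$ and $\lambda_i\ell_i=0$. Since $g_0\cdot v<0$, some $i\in I$ satisfies $\ell_i=0$ and $g_i\cdot v>0$. Then $g_i\cdot v\ge a\rho$, and Lemma 4.5(i) gives $\varphi_i(1)\ge a\rho$, as required.

In (a), fix a large $k$. For small $s>0$ we have $f_0(x^*+sv)<\alpha$, so $x^*+sv$ is infeasible. This point satisfies the constraints with $\ell_i<0$ and those with $i\in J_0\cup J_-$. Hence some $i\in I\cap J_+$ has $\ell_i=0$, and (8) and (4) give $\varphi_i(1)/\eta\to+\infty$.

*Case 2: $0\in J_+$.* Now $\Delta_0\ge a\rho^d$. By (7) and (3), every negative term of (5) is $o(\rho^d)$. Moreover $\varepsilon=o(\rho^d)$. In (a) this follows from (4), and in (b) from $\varepsilon\le\exp[c/r]$ with $c<0$. So (5) fails.

*Case 3: $0\in J_0$.* The set $J:=J_+\cup J_-\subset I$ is nonempty, since otherwise $S(P)$ would contain the line $x^*+\mathbb Rv$. Let $\mu:=\max_{i\in J}\ell_i$. We claim that $\mu\ge\kappa$ and that $\ell_j=\mu$ for some $j\in J_+$.

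To see this, fix a large $k$ and consider $z:=x^*+sv$ with $s>0$ small. If $\mu<\kappa$, then $z\in K(\kappa)=\{x^*\}$, which is false. If all $i\in J$ with $\ell_i=\mu$ belonged to $J_-$, we would have $z\in K(\mu)$ and $f_i(z)<\ell_i$ for those $i$, contrary to Lemma 2.2(i). This proves the claim.

By (6), Lemma 4.5(i) and $\eta=o(\rho)$,

$$\Delta_j\ge\exp[(\mu-o(\rho))/r].$$

By (7), every negative term of (5) is then $o(\Delta_j)$. It remains to show that $\varepsilon=o(\Delta_j)$. In (b) this follows from $\varepsilon\le\exp[c/r]$ and $c<\kappa\le\mu$. In (a), the estimates (6), (8) and (4) give $\Delta_j\ge\exp[(\mu+a\rho^d)/r]$, while $\varepsilon\le\exp[(\kappa+\sigma)/r]$. Since $\kappa\le\mu$ and $r\le\sigma=o(\rho^d)$, we again get $\varepsilon=o(\Delta_j)$. So (5) fails in this case too. □

## 5 Sharpness of the rates.

Let $d\ge2$ be even. In the examples, $r$ is small, $x_j$ denotes the $j$-th coordinate of $x(r)$, and $w_j:=\exp[f_j(x(r))/r]$. The chain of constraints in Examples 5.1 and 5.3 is the usual one from the theory of error bounds (see [5, 11]).

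**Example 5.1** *The rate in (a) is attained by exact solutions.* Let

$$f_0=-x_n,\qquad f_1=x_1^d,\qquad f_j=x_j^d-x_{j-1}\quad(2\le j\le n).$$

The only feasible point is $x^*=0$. With $w_{n+1}:=1$, the optimality conditions for $(P_r)$ read $d\,x_j^{d-1}w_j=w_{j+1}$ for $1\le j\le n$. Since $x(r)\to0$, they give $x_j>0$ and $w_1\ge\dots\ge w_n>1$. In particular $x_j^d>x_{j-1}$ for $j\ge2$. Using the upper bound in (a) for $x_n$, we get

$$x_1^d=r\ln w_1\ge r\ln w_n=-r\ln(d\,x_n^{d-1})\ge a\,\eta(r).$$

Hence $x_n\ge a\,\eta(r)^{1/d^n}$.

**Example 5.2** *The rate in (b) is attained by exact solutions.* For $d=2$ take $f_0=|x|^2$ and $f_1=x_1$. Then $x^*=0$ and $2x_1+\exp[x_1/r]=0$. This forces $|x_1|\ge\eta(r)/2$, for otherwise $\exp[x_1/r]\ge\sqrt r$ while $2|x_1|\le\eta(r)=o(\sqrt r)$.

For $d\ge4$ consider the polynomial of degree $d$

$$H(s,t):=s^d+t^2(1+s/4+s^2)+4^dt^4 .$$

Its pure second derivatives are nonnegative, and

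$$\det\nabla^2H\ge4t^2\Big[\frac{15}{16}-\frac34s-3s^2+3\cdot4^d\,d(d-1)s^{d-2}\Big].$$

The bracket is positive for $|s|\le1/4$. It is also positive for $|s|\ge1/4$, where $\frac34s+3s^2\le6s^2$ and $4^ds^{d-2}\ge256s^2$. Thus $H$ is convex. Let

$$f_0=x_1^2,\qquad f_1=x_1,\qquad f_j=H(x_j,x_{j-1})-j\quad(2\le j\le n).$$

Slater's condition holds, and $S(P)$ is compact because $H(s,t)\ge s^d$. The origin minimizes every $f_j$ on $S(P)$, so $x^*=0$. For $j\ge2$ we have $w_j=\exp[(-j+o(1))/r]$, and the optimality conditions give

$$2x_1+\exp[x_1/r]=O(e^{-1/r}),$$

$$d\,x_j^{d-1}+x_{j-1}^2(1/4+2x_j)=O(e^{-1/(2r)})\quad(2\le j\le n).$$

As before, the first relation gives $|x_1|\ge\eta(r)/2$. By induction the others give $|x_j|\ge a|x_{j-1}|^{2/(d-1)}$, the exponentially small terms being negligible. Hence $|x_n|\ge a\,\eta(r)^{\theta^{n-1}}$.

**Example 5.3** *At the critical level, Slater's condition does not improve (a).* Let $n\ge2$ and $f_0=x_1^d$, with the constraints $x_j^d-x_{j-1}\le0$ for $2\le j\le n$. Slater's condition holds, $S(P)=\{0\}$ and $\kappa=0$. The point $y$ with coordinates $y_j=\eta(r)^{1/d^j}$ satisfies $F_r(y)=\eta(r)+(n-1)r$, while $\alpha(r)\ge0$. So $y\in S_\varepsilon(P_r)$ with $\varepsilon=2\eta(r)$. Here $r\ln\varepsilon\to\kappa$, $\sigma(r,\varepsilon)=3\eta(r)$ and $|y|\ge\eta(r)^{1/d^n}$.

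REMARK. Quasi-analyticity alone gives no power rate, even for $C^\infty$ data satisfying Slater's condition. Take $n=1$, $f_1(x)=x$, and the strictly convex $f_0$ with $f_0'(x)=\operatorname{sgn}(x)\exp[-e^{1/|x|}]$. Then $x^*=0$ and $e^{1/|x(r)|}=|x(r)|/r$, so $|x(r)|\ge1/\ln(1/r)$ for small $r$. Note also that the constants $C$ in Theorem 4.2 depend on the program, and our proof does not estimate them.
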